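# WALD-TYPE TESTS OF ARBITRARILY MANY RESTRICTIONS UNDER ADVERSARIAL CONTAMINATION: SMOOTH ROBUST-BD SCORES WITH SUB-GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guo, Cheng and Zhang (2014) obtained a $\chi^2$ limit for a Wald-type statistic based on robust Bregman divergence (robust-BD). Their theorem requires a fixed number $k$ of restrictions, $p$ covariates with $p^5/n\to0$, and uncontaminated data. We construct a modified statistic whose $\chi^2_k$ approximation is valid for every $k\le p+1$. We assume sub-Gaussian covariates, well-conditioned information matrices, consistent starting values, and a bounded score with $K\ge2$ bounded derivatives. For an absolute constant $c$, the dimension may then be as large as $n^{1-1/K}/(\log n)^c$, and as large as $n/(\log n)^{c+5}$ for Gevrey-smooth scores of order two. At the same time, an adversary who sees the sample may replace up to $\sqrt n/(\log n)^c$ observations. The local power is that of the noncentral $\chi^2_k$ law with the usual sandwich noncentrality. For discrete data, no non-randomized test keeps its limiting null rejection probability against order $\sqrt n$ replacements. Without outliers, the statistic is computed from its starting value in polynomial time; the protection against outliers uses a search over subsets.

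*Key words and phrases:* Adversarial contamination, bias reduction, Bregman divergence, many restrictions, Wald test.

## 1. Introduction

Zhang, Guo, Cheng and Zhang (2014), abbreviated ZGCZ, developed robust inference for general linear models with a growing number $p_n$ of covariates. Their main result, Theorem 4, gives a $\chi^2_k$ null limit for a Wald-type statistic $W_n$. It has three limitations: $p_n^5/n$ must vanish, the number $k$ of restrictions is fixed, and the sample contains no outliers. Each has been addressed separately in the literature.

For the dimension, He and Shao (2000) proved asymptotic normality of contrasts of smooth M-estimators when $p_n^2\log p_n/n\to0$. Lin et al. (2024) showed that plug-in Z-estimators can fail beyond $p_n\approx n^{1/2}$, and that the jackknife reaches nearly $n^{2/3}$. For scalar functionals of smoothness $K$, the threshold $n^{1-1/K}$ appears in Koltchinskii (2022). Chang and Kuchibhotla (2026) treated Gevrey functionals of a mean, and reached $p_n\log^2n=o(n)$ for a least squares contrast. Sur, Chen and Candès (2019) allowed proportional dimension for a fixed number of restrictions in logistic regression with Gaussian covariates.

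For many restrictions, Portnoy (1988) studied the likelihood ratio test of a simple hypothesis in exponential families with $p_n^{3/2}/n\to0$. Larger dimensions are possible in linear problems; see Chen and Qin (2010) and Anatolyev and Sølvsten (2023).

For outliers, Guo and Zhang (2018) examined the level and power of $W_n$ through influence functions. Canonne et al. (2023) determined the sample complexity of testing a Gaussian mean against an adversary who sees the data.

We know of no earlier $\chi^2$ approximation for such nonlinear models that covers the first two of the following cases together. This paper covers all three.

Case I: $k$ is any integer between $1$ and $p_n+1$.

Case II: $p_n$ is within a power of $\log n$ of $n$, if the score is smooth enough.

Case III: the number of adversarial outliers is within a power of $\log n$ of $\sqrt n$.

We assume sub-Gaussian covariates, a smooth bounded score, well-conditioned information matrices and consistent starting values. The results are as follows.

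- We build a bias-corrected estimator from the robust-BD score, and control the mean and covariance matrix of its entire remainder vector; see Section 3.
- We define a Wald-type statistic $W_n^*$. Theorem 3, the main result, gives its $\chi_k^2$ null approximation in Cases I–III, and Theorem 4 gives its power; see Section 4.
- We show that the exponent $1/2$ in Case III is the best possible, and that bounded covariates alone would not suffice; see Section 5.

The results concern a modification of $W_n$, and our conditions are not nested with those of ZGCZ. They are asymptotic, and no numerical study is included. Conditions and proofs are in the Appendix.

## 2. Overview of Existing Methods

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $Z=(X,Y)$, whose law may depend on $n$. The vector $X\in\mathbb R^d$ includes the intercept, and $d=p_n+1\le n$. The general linear model is
$$E(Y\mid X)=F^{-1}(X^T\beta_*),\qquad \operatorname{var}(Y\mid X)=V\{E(Y\mid X)\},$$
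with known functions $F$ and $V$.

### 2.1. Robust-BD estimation

Take a concave generating function $q$, an odd function $\psi$ and a bounded weight function $w$. The weighted robust-BD loss $\varrho(Z;\theta)$ of ZGCZ has $\theta$-derivative
$$\varphi(Z;\theta)=w(X)\Big\{\psi\Big(\frac{Y-\mu}{\sqrt{V(\mu)}}\Big)-G_1'(\mu)\Big\}\frac{q''(\mu)\sqrt{V(\mu)}}{F'(\mu)},\qquad \mu=F^{-1}(\theta).$$
The known function $G_1'$ is chosen so that $E\{\varphi(Z;X^T\beta_*)\mid X\}=0$. The robust-BD estimator minimizes $\sum_i\varrho(Z_i;X_i^T\beta)$. With $\varphi'=\partial\varphi/\partial\theta$, put
$$H=E\{\varphi'(Z;X^T\beta_*)XX^T\},\qquad \Omega=E\{\varphi^2(Z;X^T\beta_*)XX^T\}.$$

### 2.2. The Wald-type test and contamination

Let $A$ be a $k\times d$ matrix of rank $k$, where $k$ may depend on $n$. The hypothesis is
$$H_0:A\beta_*=g_0.\tag{2.1}$$
Define
$$\Sigma=AH^{-1}\Omega H^{-1}A^T,\qquad \tau^2=n(A\beta_*-g_0)^T\Sigma^{-1}(A\beta_*-g_0).$$
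The statistic $W_n$ is obtained from $\tau^2$ by inserting the robust-BD estimator and sample versions of $H$ and $\Omega$.

We allow the observed sample to differ from $Z_1,\ldots,Z_n$ on an unknown index set $O$ with $|O|\le m_n$. The upper bound $m_n$ is known. Both $O$ and the replacement values may depend on the whole clean sample and on extra randomization. The setting of ZGCZ is $m_n=0$.

## 3. Bias-Corrected Estimation Based on BD

### 3.1. Proposed estimator

Let $K$ be the order of smoothness in Condition A2. Put
$$\ell=\log n,\qquad M=\lceil\ell\rceil,\qquad t_0=\lceil\ell^2\rceil,\qquad n_0=\lfloor n/(M+2)\rfloor.$$
Fix disjoint groups of indices $I_1,\ldots,I_{M+2}$, each of size $n_0$. Let $N_1$ be the largest multiple of $\{(K-1)!\}^2$ not exceeding $n_0/\ell^8$, and let $N_j=N_1/j^2$ for $j\le K-1$.

A *run* on a group, with batch size $N$, uses $T=\lfloor n_0/N\rfloor$ fixed disjoint batches $B_1,\ldots,B_T$ of size $N$ from that group. From a starting value $\beta_0=\widetilde\beta$ and with a constant step size $\gamma$, it computes
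$$\beta_t=\beta_{t-1}-\frac\gamma N\sum_{i\in B_t}\varphi(Z_i;X_i^T\beta_{t-1})X_i,\qquad \bar\beta=\frac1{T-t_0}\sum_{t=t_0+1}^T\beta_t.\tag{3.1}$$
Write $\bar\beta_{g,j}$ for the output on group $g$ with batch size $N_j$. The estimator from group $g$ is
$$\widehat\beta_g=\sum_{j=1}^{K-1}\nu_j\bar\beta_{g,j},\qquad \nu_j=\prod_{l\le K-1,\ l\ne j}\frac{l^2}{l^2-j^2}=\frac{2(-1)^{j-1}\{(K-1)!\}^2}{(K-1-j)!\,(K-1+j)!}.\tag{3.2}$$
Thus $|\nu_j|\le2$. By Lagrange interpolation, $\sum_j\nu_j\pi(1/N_j)=\pi(0)$ for every polynomial $\pi$ of degree at most $K-2$.

The averaging in (3.1) follows Polyak and Juditsky (1992). Formula (3.2) is Richardson extrapolation, used for bias reduction by Schucany, Gray and Owen (1971) and for stochastic gradient methods by Dieuleveut, Durmus and Bach (2020).

For $S\subset\{1,\ldots,n\}$, a superscript $S$ means that observations indexed by $S$ are omitted from every sum. Groups, batches and divisors stay the same. The starting value $\widetilde\beta^S$ may depend on $S$.

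### 3.2. Asymptotic properties of the estimator

Condition A1 says that $X$ is sub-Gaussian. Condition A2 bounds $\varphi$ and its first $K$ derivatives. Condition A3 keeps $H$ and $\Omega$ well conditioned and $\gamma$ small enough. Condition B asks that the starting values be consistent once the outliers are omitted. Throughout, $c$ is a sufficiently large absolute constant.

The first theorem shows that robust-BD estimators can serve as starting values.

**Theorem 1.** *Assume A1–A3 in the Appendix, $d\le n/\ell^c$ and $m_n\le\sqrt n/\ell^c$. With probability tending to one, for every $S\supset O$ with $|S|\le2m_n$, the function $\sum_{i\notin S}\varrho(Z_i;X_i^T\beta)$ has a local minimizer $\widetilde\beta^S$, and these satisfy*
$$\max_S\|\widetilde\beta^S-\beta_*\|=O_P(\sqrt{d/n}).$$
*If $\varrho$ is convex in $\theta$, they are the unique global minimizers.*

For a nonconvex loss, as in ZGCZ, the theorem does not say how to select the consistent minimizer.

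The remaining results use the growth condition
$$d\le\frac n{\ell^{c}}\Big(\frac{\sqrt k}n\Big)^{1/K},\qquad m_n\le\frac{\sqrt n}{\ell^{c}}.\tag{3.3}$$
Whatever $k$ is, the first inequality holds when $d\le n^{1-1/K}/\ell^c$. If the bounds in A2 hold for derivatives of all orders, we can take $K=\lfloor\ell/(4\log\ell)\rfloor$. Then $n^{1/K}\le\ell^5$ for large $n$, so $d\le n/\ell^{c+5}$ suffices.

**Theorem 2.** *Assume A1–A3 and B in the Appendix, and (3.3) with $m_n=0$. Uniformly in $g$,*
$$\widehat\beta_g-\beta_*=U_g+R_g+o_P(n^{-1}),\qquad U_g=-\frac1{n_0}\sum_{i\in I_g}\varphi(Z_i;X_i^T\beta_*)H^{-1}X_i.$$
*Here $R_g$ depends only on group $g$, and*
$$\|ER_g\|=o(k^{1/4}n^{-1/2}),\qquad \|\operatorname{cov}(R_g)\|=o(n_0^{-1}).$$

**Remark 1.** Take binary responses with the logit link, the deviance loss, and $\psi(r)=\tanh r$ or $\psi(r)=r$. Then $\varphi$ is bounded and analytic on $|\operatorname{Im}\theta|\le1$, so Cauchy's estimates give the bounds in A2 for all orders.

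In other models, suppose that $|X^T\beta_*|$ has a known bound. We may multiply $\varphi$ by a cut-off function of $\theta$ that obeys the bounds in A2 and equals one near that range. This leaves $\beta_*$, $H$ and $\Omega$ unchanged, so A2 is needed only on a compact interval. For $K=2$ it then follows from the smoothness conditions A5–A7 of ZGCZ.

## 4. Robust Inference for Many Restrictions

### 4.1. A re-examination of the Wald-type statistic

Removing the bias is not enough when $k$ grows. A $\chi^2_k$ variable has mean $k$ and standard deviation $\sqrt{2k}$. A relative error $o(1)$ in the covariance matrix can move the mean of a Wald statistic by $o(k)$, whereas $o(\sqrt k)$ is needed. We therefore use only products between different groups, following the removal of diagonal terms in Chen and Qin (2010).

Outliers cause a second difficulty. An adversary can align them with the estimation error, both in the estimator and in the estimated covariance matrix. We handle this by proving that the whole statistic is insensitive to the deletion of any $2m_n$ clean observations.

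### 4.2. Proposed Wald-type test

The last two groups give the covariance estimate:
$$\widehat H=\frac1{n_0}\sum_{i\in I_{M+2}}\varphi'(Z_i;X_i^T\widehat\beta_{M+1})X_iX_i^T,\qquad \widehat\Omega=\frac1{n_0}\sum_{i\in I_{M+2}}\varphi^2(Z_i;X_i^T\widehat\beta_{M+1})X_iX_i^T.$$
Put $\Gamma=(A\widehat H^{-1}\widehat\Omega\widehat H^{-1}A^T)^{-1}$ and $\xi_g=\sqrt{n_0}(A\widehat\beta_g-g_0)$. Define
$$W=k+\frac1M\sum_{1\le g\ne h\le M}\xi_g^T\Gamma\xi_h,\qquad W_n^*=\min_{|S_1|\le m_n}\ \max_{|S_2|\le m_n}W^{S_1\cup S_2}.\tag{4.1}$$
Quantities that are undefined are set to zero. When $m_n=0$, $W_n^*=W$. The test rejects when $W_n^*$ exceeds the $1-\alpha$ quantile of $\chi^2_k$.

Sensitivity to worst-case deletion was studied by Broderick, Giordano and Meager (2020). Optimizing over subsamples to exploit deletion stability is a familiar device in differential privacy; see Raskhodnikova and Smith (2016).

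**Theorem 3.** *Assume A1–A3 and B in the Appendix, and (3.3). Let $1\le k\le d$ be arbitrary, and let at most $m_n$ observations be replaced in any way. Under $H_0$ in (2.1),*
$$\sup_x\big|P(W_n^*\le x)-P(\chi^2_k\le x)\big|\to0.$$

The next theorem describes the power.

**Theorem 4.** *Assume the conditions of Theorem 3, without $H_0$.*

(i) *If $\tau^2=O(\sqrt k)$, then $\sup_x|P(W_n^*\le x)-P\{\chi^2_k(\tau^2)\le x\}|\to0$.*

(ii) *If $\tau^2/\sqrt k\to\infty$, then $(W_n^*-k)/\tau^2\to1$ in probability, and the power tends to one.*

### 4.3. Comparison of $W_n^*$ with $W_n$

For fixed $k$, the limits above are those of Theorems 4 and 6 of ZGCZ, with the same noncentrality. Splitting, bias correction and protection against outliers therefore cost no local power. With $K=2$, the smoothness used by ZGCZ, the dimension exponent rises from $1/5$ to $1/2$ for every $k$, and to $2/3$ when $k\asymp d$. With more smoothness it approaches one. Taking $A=I_d$ and inverting the test gives an asymptotically exact confidence region for the whole of $\beta_*$.

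There are costs. The power of $\log n$ is large and has not been optimized. For one least squares contrast without outliers, Chang and Kuchibhotla (2026) need fewer logarithms and fewer moments. Given the starting value, $W$ takes $O(nd^2+Knd)$ operations, but we have no polynomial-time algorithm for $W_n^*$ when $m_n\to\infty$.

## 5. Limits on the Number of Outliers

The following consequence of concentration of measure holds for every $d$ and $k$.

**Theorem 5.** *Let $Z$ be discrete, let $\mathcal R$ be a set of samples with probability $\alpha$, and let $m\ge1$ be an integer. By replacing at most $m$ observations, an adversary can put the sample in $\mathcal R$ with probability at least*
$$\alpha+\alpha(1-\alpha)\frac{m^2}{n+m^2}.$$

Hence, in discrete models, no statistic that is a function of the sample can satisfy the conclusion of Theorem 3 unless $m_n=o(\sqrt n)$.

**Remark 2.** Condition A1 cannot be replaced by the bounded coordinates assumed in ZGCZ. Let $d\asymp n^{1/6}$ be a power of two, and let $X$ be uniform on the rows $h_1,\ldots,h_d$ of a Hadamard matrix whose first column is all ones. Consider logistic regression with the deviance loss, $\psi(r)=r$ and $w=1$. Take $A=h_1^T/\sqrt d$ and $g_0=0$.

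The null value $\beta_*=0$ and the alternative $\beta_*=A^T/\sqrt n$ give the same response law unless $X=h_1$. At that point the success probabilities differ by at most $\sqrt{d/n}/4$. The two samples can thus be coupled to differ in at most $\sqrt{n/d}\asymp n^{5/12}$ responses, with probability tending to one. Since $\tau^2\to1/4$ under the alternative, no statistic satisfies the conclusions of both Theorems 3 and 4 in this model.

## Appendix

## S1. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_q$ for the $L^q$ norm of the length of a random vector. The constants $C_0\ge1$ and $\gamma>0$ do not depend on $n$.

**Condition A:**

A1. $E\exp\{(u^TX)^2/C_0^2\}\le2$ for every unit vector $u$.

A2. The integer $K$ may depend on $n$ and satisfies $2\le K\le\ell/(4\log\ell)$. The function $\varphi(z;\cdot)$ is $K$ times differentiable, and $|\partial_\theta^j\varphi(z;\theta)|\le C_0^{j+1}(j!)^2$ for $0\le j\le K$, all $\theta$, and all $z$ in the support of $Z$.

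A3. $E\{\varphi(Z;X^T\beta_*)X\}=0$, the eigenvalues of $H$ and $\Omega$ are at least $1/C_0$, and $\gamma\|H\|\le1$.

**Condition B:** $\max\{\|\widetilde\beta^S-\beta_*\|:S\supset O,\ |S|\le2m_n\}=o_P(1)$.

Throughout, $n$ is large and $C$ denotes a constant depending only on $C_0$ and $\gamma$. The letter $L$ denotes a quantity $C\ell^a$ with an absolute exponent $a$. Both may change from line to line. Only finitely many such $L$ occur, and none depends on $c$. We choose $c$ last, so that $Ld/n\to0$ and $Lm_n/\sqrt n\to0$ for all of them. Put
$$\sigma^2=(d+n^{3/4})\ell^2,\qquad \varepsilon=\sigma/\sqrt n.$$
Then $L\varepsilon\to0$ as well.

Since $\{(K-1)!\}^2\le\ell^{2K}\le\sqrt n$, every run has $N\ge n/L$ and $\ell^8/2\le T\le L$. Also $\sum_j|\nu_j|\le\ell$. The statistics and $\tau^2$ are unchanged when $A$ and $g_0$ are multiplied by the same invertible matrix, so we assume $AA^T=I_k$. The eigenvalues of $H$, $\Omega$ and $\Sigma$ then lie in $[1/C,C]$.

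An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. All such bounds below are uniform in the fixed vectors and sets that appear in them. They may therefore be applied conditionally on other groups.

If $v$ is independent of $\{X_i:i\in S\}$, then A1 and Markov's inequality give
$$P\Big\{\sum_{i\in S}(X_i^Tv)^2>C_0^2(|S|+y)\|v\|^2\Big\}\le e^{-y}.\tag{S1.1}$$
In particular $|X_i^Tv|\le\ell\|v\|$ w.o.p. For $q\ge2$, A1 also gives $\|X_i^Tv\|_q\le C\sqrt q\|v\|_q$ and $\|X\|_q\le C\sqrt{qd}$.

Besides Bernstein's inequality, we use three standard facts about independent observations; see Boucheron, Lugosi and Massart (2013) and McDiarmid (1998).

- *Efron–Stein.* If $f_i$ does not depend on $Z_i$, then $\operatorname{var}f\le\sum_iE(f-f_i)^2$. If $f_i'$ is $f$ with $Z_i$ resampled, then $\operatorname{var}f\le\sum_iE(f-f_i')_+^2$.
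- *Blowing-up.* If $P(\mathcal A)\ge1/2$, a sample of size at most $n$ is at Hamming distance more than $x$ from $\mathcal A$ with probability at most $2e^{-x^2/(2n)}$.
- *Marcinkiewicz–Zygmund.* For i.i.d. Euclidean vectors $y_i$ and $q\ge2$, $\|N^{-1}\sum_{i\le N}(y_i-Ey_i)\|_q\le C\sqrt{q/N}\|y_1\|_q$.

## S2. Proofs of Main Results

Unless stated otherwise, the data are clean and every run starts at $\beta_*$.

### Proof of Theorem 1

Let $P_B$ denote the average over $B$, where $B$ is any batch, any group, or the whole sample.

**Lemma 1.** *The following hold simultaneously on an event $\mathcal E$ of overwhelming probability.*

(a) *$\|\sum_{i\in S}X_iX_i^T\|\le\sigma^2$ whenever $|S|\le n^{3/4}$.*

(b) *$\|P_B\varphi(Z;X^T\beta_*)X\|\le L\varepsilon$.*

(c) *For $f\in\{1,\varphi',\varphi^2\}$ and $\|\beta-\beta_*\|\le1$,*
$$\|P_Bf(Z;X^T\beta)XX^T-Ef(Z;X^T\beta_*)XX^T\|\le L\varepsilon+C\|\beta-\beta_*\|.$$

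*Proof.* For (a), apply (S1.1) with $y=\sigma^2/(8C_0^2)$ to every $S$ and every point of a $1/2$-net of the unit sphere. There are at most $5^d(n+1)^{n^{3/4}}=e^{o(\sigma^2)}$ pairs. Part (b) follows from the same net and the sub-Gaussian tail at level $\sigma/\sqrt{|B|}$.

For (c), fix $\beta$ and a unit vector $u$. The variable $f(Z;X^T\beta)(X^Tu)^2$ is sub-exponential with bounded norm. Its average deviates from its mean by more than $\sigma/\sqrt{|B|}$ with probability at most $2e^{-\sigma^2/C}$. Take a union bound over an $n^{-3}$-net of pairs $(\beta,u)$, which has at most $(3n^3)^{2d}$ points. On the event in (a), the average is $Cn^{3/2}$-Lipschitz in $(\beta,u)$. The mean is $C$-Lipschitz by A1 and A2. This proves (c). ∎

On $\mathcal E$, for $|S|\le n^{3/4}$, any numbers $y_i$ and any vector $v$,
$$\Big\|\sum_{i\in S}y_iX_i\Big\|\le\sigma\Big(\sum_{i\in S}y_i^2\Big)^{1/2},\qquad \|P_B\,yX\|\le C(P_By^2)^{1/2},\qquad P_B(X^Tv)^2\le C\|v\|^2.\tag{S2.1}$$
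Omitting $S$ changes the matrices in (c) by at most $C\sigma^2/|B|\le L\varepsilon$.

Now consider the criteria in Theorem 1, divided by $n$. They involve only clean observations. On $\mathcal E$, their Hessians are at least $I/(2C_0)$ on a ball of constant radius about $\beta_*$. Their gradients at $\beta_*$ have norm at most
$$D_n=\Big\|\frac1n\sum_{i=1}^n\varphi(Z_i;X_i^T\beta_*)X_i\Big\|+\frac{2C_0m_n}n\max_i\|X_i\|.$$
Since $\max_i\|X_i\|\le\ell\sqrt d$ w.o.p., we have $D_n=O_P(\sqrt{d/n})$. Strong convexity gives a strict local minimizer within $5C_0D_n$ of $\beta_*$. For a convex criterion, it is the unique global minimizer. ∎

### Proof of Theorem 2

Fix a run, and write its update as $\beta_t^S=\Phi_t^S(\beta_{t-1}^S)$. We have $\|I-\gamma H\|\le1-\gamma/C_0$. By Lemma 1, there are constants $r_0>0$ and $\vartheta<1$ with the following property. On $\mathcal E$, for all $|S|\le n^{3/4}$, the Jacobian of $\Phi_t^S$ has norm at most $\vartheta$ on $\mathcal B=\{\beta:\|\beta-\beta_*\|\le r_0\}$.

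Let $|S|\le s\le n^{3/4}$ and put $\rho=\sigma\sqrt s/N$. By (S2.1), $\|\Phi_t^S(\beta)-\Phi_t(\beta)\|\le C\rho$ for all $\beta$. Together with Lemma 1(b), this gives $\|\Phi_t^S(\beta_*)-\beta_*\|\le L\varepsilon$. Hence $\Phi_t^S$ maps $\mathcal B$ into itself, and
$$\|\beta_t^S-\beta_*\|\le L\varepsilon,\qquad \|\Delta_t\|\le C\rho,\quad\text{where }\Delta_t=\beta_t^S-\beta_t.\tag{S2.2}$$
Moving the starting value from $\beta_*$ to any point of $\mathcal B$ changes $\widehat\beta_g^S$ by at most
$$\ell r_0\vartheta^{t_0}\le n^{-10}.\tag{S2.3}$$

Without any restriction to $\mathcal E$, we have $\|\beta_t^S-\beta_*\|\le C\sum_i\|X_i\|$. The fourth moment of this bound is polynomial in $n$. Complements of events of overwhelming probability therefore contribute $O(n^{-a})$, for every $a$, to the first and second moments of the iterates.

The next lemma traces the effect of deletions backwards through a run. It uses a leave-out argument in the spirit of El Karoui et al. (2013), applied to sets of observations and to exponentially many directions.

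Let $J_t^S$ be the Jacobian of $\Phi_t^S$ at $\beta_{t-1}^S$, which is symmetric. Put $\omega_t=\mathrm I(t>t_0)/(T-t_0)$. For a unit vector $a$, define
$$\lambda_T^S=\omega_Ta,\qquad \lambda_t^S=\omega_ta+J_{t+1}^S\lambda_{t+1}^S\quad(t<T).$$
On $\mathcal E$, $\|\lambda_t^S\|\le C/T$. Put $\kappa=\ell/T$.

**Lemma 2.** *Let $1\le s\le n^{3/4}$ be an integer, and let $\mathcal U$ be a fixed set of at most $n^{3s}$ unit vectors. W.o.p., for all $a\in\mathcal U$, $|S|\le s$ and $1\le t\le T$,*
$$\sum_{i\in S\cap B_t}(X_i^T\lambda_t)^2\le s\kappa^2,\qquad \|\lambda_t^S-\lambda_t\|\le C\kappa\rho,\tag{S2.4}$$
$$a^T(\bar\beta^S-\bar\beta)=\frac\gamma N\sum_{t=1}^T\sum_{i\in S\cap B_t}\varphi(Z_i;X_i^T\beta_{t-1}^S)X_i^T\lambda_t+O(\ell\rho^2).\tag{S2.5}$$
*Consequently, w.o.p.,*
$$\max_{a\in\mathcal U}\ \max_{|S|\le s}|a^T(\widehat\beta_g^S-\widehat\beta_g)|\le Ls/n.\tag{S2.6}$$

*Proof.* The vector $\lambda_t^S$ does not depend on the observations in $S$. Apply (S1.1) with $y=s\ell^{3/2}$, and take a union bound over at most $n^{3s}(n+1)^s$ pairs $(a,S)$. W.o.p., $\mathcal E$ holds and
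$$\sum_{i\in S}(X_i^T\lambda_t^S)^2\le s\kappa^2/4\quad\text{for all }a\in\mathcal U,\ t\le T,\ S\subset B_t,\ |S|\le s.\tag{S2.7}$$
The rest of the proof is deterministic.

We prove (S2.4) by backward induction on $t$. Suppose its first inequality holds at every time $u>t$. Then $E_u=\{i\in B_u:|X_i^T\lambda_u|>\kappa\}$ has fewer than $s$ elements, so that inequality also applies to $E_u$. We can write
$$(J_u^S-J_u)\lambda_u=\frac1N\sum_{i\in B_u}y_i(X_i^T\lambda_u)X_i,$$
where $|y_i|\le C$ for all $i$, and $|y_i|\le C|X_i^T\Delta_{u-1}|$ for $i\notin S$. By (S2.1), the indices in $S\cup E_u$ contribute at most $C\sigma\sqrt s\,\kappa/N=C\kappa\rho$ to the norm. The other indices contribute at most $C\kappa\|\Delta_{u-1}\|\le C\kappa\rho$.

Now $\lambda_T^S=\lambda_T$ and
$$\lambda_{u-1}^S-\lambda_{u-1}=J_u^S(\lambda_u^S-\lambda_u)+(J_u^S-J_u)\lambda_u.$$
Summing a geometric series gives the second inequality of (S2.4) at time $t$, with a constant independent of $t$. For $S\subset B_t$, (S2.7) and Lemma 1(a) then give
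$$\Big\{\sum_{i\in S}(X_i^T\lambda_t)^2\Big\}^{1/2}\le\frac{\sqrt s\,\kappa}2+C\sigma\kappa\rho=\sqrt s\,\kappa\Big(\frac12+\frac{C\sigma^2}N\Big)\le\sqrt s\,\kappa.$$
This closes the induction.

For (S2.5), write $\Delta_t=J_t\Delta_{t-1}+e_t+e_t'$, where
$$e_t=\frac\gamma N\sum_{i\in S\cap B_t}\varphi(Z_i;X_i^T\beta_{t-1}^S)X_i,\qquad e_t'=\frac1N\sum_{i\in B_t}y_i'X_i.$$
By Taylor's theorem, $|y_i'|\le C\min\{|X_i^T\Delta_{t-1}|,(X_i^T\Delta_{t-1})^2\}$. Use the first bound on $E_t$ and the second elsewhere. This gives
$$|\lambda_t^Te_t'|\le CN^{-1}\sqrt s\,\kappa\,\sigma\rho+C\kappa\rho^2\le C\kappa\rho^2.$$
Since $\Delta_0=0$, the definition of $\lambda_t$ yields $\sum_t\omega_ta^T\Delta_t=\sum_t\lambda_t^T(e_t+e_t')$. This proves (S2.5).

By (S2.4), the right side of (S2.5) is at most $C\ell s/N+C\ell s\sigma^2/N^2\le Ls/n$ in absolute value. Summing over the runs gives (S2.6). ∎

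**Lemma 3.** *For each run on group $g$ and each unit vector $a$, $\operatorname{var}\{a^T(\bar\beta-U_g)\}\le C/(n_0\ell^4)$.*

*Proof.* Let $\delta_i$ be $a^T(\bar\beta-U_g)$ minus the same quantity with observation $i$ omitted. For $i\in B_t$ we have $\beta_{t-1}^{\{i\}}=\beta_{t-1}$. Lemma 2 with $s=1$ gives, w.o.p.,
$$\delta_i=\frac1{n_0}\varphi(Z_i;X_i^T\beta_*)X_i^TH^{-1}a-\frac\gamma N\varphi(Z_i;X_i^T\beta_{t-1})X_i^T\lambda_t+O(L\varepsilon^2/n_0).$$
If $i$ is in no batch, only the first term is present. In all cases $|\delta_i|\le C\ell/n_0$ w.o.p.

Now let $t_0<t\le T-t_0$, and put $v=H^{-1}a/\{\gamma(T-t_0)\}$. For $u>t_0$ we have $v=\omega_ua+(I-\gamma H)v$. Also $\|J_u-(I-\gamma H)\|\le L\varepsilon$, by Lemma 1(c) and (S2.2). The recursion for $\lambda_t$ gives
$$\|\lambda_t-v\|\le(C\vartheta^{T-t}+L\varepsilon)/T\le L\varepsilon/T.$$
The vectors $\lambda_t^{\{i\}}$ and $\beta_{t-1}$ are independent of $X_i$. By (S1.1), (S2.2) and (S2.4), w.o.p. we have $|X_i^T(\beta_{t-1}-\beta_*)|\le L\varepsilon$ and
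$$|X_i^T(\lambda_t-v)|\le\ell\|\lambda_t^{\{i\}}-v\|+\sigma\|\lambda_t-\lambda_t^{\{i\}}\|\le L\varepsilon/T.$$
Since $N(T-t_0)=n_0\{1+O(t_0/T)\}$, it follows that $|\delta_i|\le(C\ell t_0/T+L\varepsilon)/n_0$.

At most $Cn_0t_0/T$ indices of the group lie outside these batches. The Efron–Stein inequality therefore bounds the variance by $(C\ell^2t_0/T+L\varepsilon^2)/n_0\le C/(n_0\ell^4)$. ∎

**Lemma 4.** *There is an $\mathbb R^d$-valued polynomial $\pi$, the same for all runs, with degree at most $K-2$ and $\pi(0)=0$, such that*
$$\|E\bar\beta-\beta_*-\pi(1/N)\|\le(Ld/n)^{K/2}+n^{-2}.$$

*Proof.* *Step 1: an expansion.* Put $\varphi_r(Z)=\partial_\theta^r\varphi(Z;X^T\beta_*)/r!$, so that $|\varphi_r|\le C_0(C_0K)^r$. Write $P_t=P_{B_t}$, and let $P_*$ integrate over an independent copy of $Z$. For $1\le j<K$, define vectors $u_{j,t}$ by $u_{j,0}=0$ and
$$u_{j,t}=u_{j,t-1}-\gamma P_*(f_{j,t-1}X)-\gamma(P_t-P_*)(f_{j-1,t-1}X).\tag{S2.8}$$
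Here $f_{0,t}=\varphi_0$ and, for every $j\ge1$,
$$f_{j,t}=\sum_{r=1}^{K-1}\varphi_r\sum_{\substack{j_1+\cdots+j_r=j\\1\le j_l<K}}\ \prod_{l=1}^rX^Tu_{j_l,t}.$$
Thus $f_{j,t}=0$ for $j\ge K^2$. For $j<K$, the term $r=1$ contributes $Hu_{j,t}$ to $P_*(f_{j,t}X)$.

By induction, each coordinate of $u_{j,t}$ is a finite linear combination of products of exactly $j$ factors $(P_u-P_*)h$. Neither the coefficients nor the functions $h$ depend on $N$, and each $h$ has moments of all orders.

Consider a product of $l\ge1$ such factors from one batch. Its expectation is a sum over partitions of the factors with no singleton block. A partition with $b$ blocks contributes a constant times $N^{-l}N(N-1)\cdots(N-b+1)$. Since $1\le b\le l/2$, this is a polynomial in $1/N$ of degree at most $l-1$ with no constant term. Different batches are independent. With $u_t=\sum_{j<K}u_{j,t}$, we conclude that $Eu_{t_0}=\pi(1/N)$ for a polynomial $\pi$ of the stated kind.

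*Step 2: moments.* Put $Q=4K^2$ and $D_0=C_1K^3$. Let $D=C_2D_0^2$ and $\eta=C_3DQ\sqrt{d/N}$, where the large constants $C_1,C_2,C_3$ are chosen in that order. Then $\eta^2\le Ld/n\le1/4$. We claim that
$$\|u_{j,t}\|_{Q/j}\le\eta^j/D\qquad(1\le j<K,\ t\ge0).\tag{S2.9}$$

Suppose (S2.9) holds for the vectors in the $r$th term of $f_{j,t}$. That term contains at most $K^r$ products. By Hölder's inequality and A1, its $L^{Q/j}$ norm is at most $C_0(D_0/D)^r\eta^j$. Hence $\|f_{j,t}\|_{Q/j}\le C_0\eta^j$, and the terms with $r\ge2$ have total norm at most $2C_0(D_0/D)^2\eta^j$. The first bound also holds for $j=0$, with $Q/0=\infty$.

For $q\ge2$, the Cauchy–Schwarz inequality gives $\|P_*(fX)\|_q\le C\|f\|_q$. The Marcinkiewicz–Zygmund inequality, applied conditionally on the earlier batches, and Hölder's inequality give
$$\|(P_t-P_*)(f_{j-1,t-1}X)\|_{Q/j}\le CQ\sqrt{d/N}\,\|f_{j-1,t-1}\|_{Q/(j-1)}.$$
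Apart from $(I-\gamma H)u_{j,t-1}$, the right side of (S2.8) involves only orders below $j$. Induction on $j$ and a geometric sum over $t$ therefore yield
$$\|u_{j,t}\|_{Q/j}\le C(D_0/D)^2\eta^j+CQ\sqrt{d/N}\,\eta^{j-1}\le\eta^j/D.$$
This proves (S2.9).

*Step 3: the remainder.* By (S2.9), $\|u_t\|_{4K}\le2\eta/D$. Taylor's theorem gives
$$\varphi\{Z;X^T(\beta_*+u_t)\}=\sum_{j\ge0}f_{j,t}+\bar f_t,\qquad \|\bar f_t\|_4\le C_0(2D_0\eta/D)^K\le C_0\eta^K.$$
Sum (S2.8) over $j$ and use $P_*(\varphi_0X)=0$. The defect $z_t=\beta_*+u_t-\Phi_t(\beta_*+u_{t-1})$ equals
$$\gamma P_*\Big\{\Big(\sum_{j\ge K}f_{j,t-1}+\bar f_{t-1}\Big)X\Big\}+\gamma(P_t-P_*)\Big\{\Big(\sum_{j\ge K-1}f_{j,t-1}+\bar f_{t-1}\Big)X\Big\}.$$
Hence $\|z_t\|_2\le C\eta^K+C\sqrt{d/N}\,\eta^{K-1}\le C\eta^K$.

On $\mathcal E\cap\{\sum_{t\le t_0}\|z_t\|\le r_0/2\}$, induction and contraction show that $\beta_*+u_t\in\mathcal B$ and $\|\beta_t-\beta_*-u_t\|\le\sum_{l\le t}\|z_l\|$ for $t\le t_0$. The rest of $\mathcal E$ has probability at most $Ct_0^2\eta^{2K}$, and $\|\beta_{t_0}-\beta_*\|\le r_0$ there. Since $\|u_{t_0}\|_2\le1$, the Cauchy–Schwarz inequality gives
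$$\|E\beta_{t_0}-\beta_*-\pi(1/N)\|\le Ct_0\eta^K+n^{-3}\le(Ld/n)^{K/2}+n^{-3}.$$

Finally, let $t>t_0$ and restart the run from $\beta_*$ at time $t-t_0$. The restarted iterate at time $t$ has the law of $\beta_{t_0}$. On $\mathcal E$ it is within $r_0\vartheta^{t_0}$ of $\beta_t$. Thus $\|E\beta_t-E\beta_{t_0}\|\le n^{-3}$, and averaging over $t$ proves the lemma. ∎

To prove Theorem 2, let $R_g=\widehat\beta_g-\beta_*-U_g$, with the runs started at $\beta_*$. Since $\sum_j\nu_j=1$, Lemma 3 gives $\|\operatorname{cov}(R_g)\|\le C/(n_0\ell^2)$. The weights annihilate $\pi$. By Lemma 4 and (3.3),
$$\|ER_g\|\le\ell(L\ell^{-c})^{K/2}k^{1/4}n^{-1/2}+\ell n^{-2}=o(k^{1/4}n^{-1/2}).$$
Condition B and (S2.3) account for the actual starting value. ∎

### Proof of Theorems 3 and 4

Lemmas 5–7 show that deletions hardly change $W$. Lemma 8 gives its distribution.

**Lemma 5.** *Let $1\le s\le\sqrt n/\ell^3$, and let $\mathcal U$ be a fixed set of at most $n^{3s}$ unit vectors. W.o.p.,*
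$$\max_{a\in\mathcal U}|a^T(\widehat\beta_g-E\widehat\beta_g)|\le L\sqrt{s/n}.$$

*Proof.* Put $s'=\lceil\ell\sqrt{ns}\rceil$, so that $s\le s'\le n^{3/4}$. Let $\mathcal G$ be the set of samples of group $g$ on which (S2.6) holds with $s'$ in place of $s$. It has overwhelming probability.

Lemma 3 implies $\operatorname{var}(a^T\widehat\beta_g)\le C/n_0$. So for each $a$ there is a set $\mathcal A_a\subset\mathcal G$, of probability at least $1/2$, on which $|a^T(\widehat\beta_g-E\widehat\beta_g)|\le Cn_0^{-1/2}$. We take $\mathcal A_a$ compact, so that the Hamming distance to it is measurable.

By the blowing-up inequality, the sample is within distance $s'$ of every $\mathcal A_a$, except with probability $2n^{3s}e^{-s\ell^2/2}$. If two samples in $\mathcal G$ differ only on a set $S$ with $|S|\le s'$, they have the same $\widehat\beta_g^S$. Their values of $a^T\widehat\beta_g$ then differ by at most $2Ls'/n$. The result follows. ∎

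**Lemma 6.** *On $\mathcal E$, $\|\Gamma^S-\Sigma^{-1}\|\le L\varepsilon$ for all $|S|\le n^{3/4}$. For a fixed $v\in\mathbb R^k$ and $1\le s\le n^{3/4}$, w.o.p.,*
$$\max_{|S|\le s}\|(\Gamma^S-\Gamma)v\|\le L\sqrt{s/n}\,\|v\|.$$

*Proof.* By Lemma 1 and (S2.2), $\widehat H^S$ and $\widehat\Omega^S$ are within $L\varepsilon$ of $H$ and $\Omega$. This gives the first statement. For the second, let $\|v\|=1$ and consider
$$\mathcal M^S=\begin{pmatrix}-\widehat\Omega^S&\widehat H^S&0\\ \widehat H^S&0&-A^T\\0&-A&0\end{pmatrix},\qquad y^S=(\mathcal M^S)^{-1}\begin{pmatrix}0\\0\\v\end{pmatrix}.$$
Block elimination shows that $\|(\mathcal M^S)^{-1}\|\le C$ on $\mathcal E$, and that the last block of $y^S$ is $-\Gamma^Sv$.

Let $\Pi_i$ map a vector with blocks $(y_1,y_2,y_3)$ to $(X_i^Ty_1,X_i^Ty_2)^T$. Each $i\in I_{M+2}\setminus S$ contributes $n_0^{-1}\Pi_i^T\Psi_i(X_i^T\widehat\beta_{M+1}^S)\Pi_i$ to $\mathcal M^S$, where
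$$\Psi_i(\theta)=\begin{pmatrix}-\varphi^2(Z_i;\theta)&\varphi'(Z_i;\theta)\\ \varphi'(Z_i;\theta)&0\end{pmatrix}$$
is bounded and Lipschitz in $\theta$.

For $i\in I_{M+2}$, the vector $y^{\{i\}}$ is independent of $Z_i$, and
$$y-y^{\{i\}}=-n_0^{-1}\mathcal M^{-1}\Pi_i^T\Psi_i(X_i^T\widehat\beta_{M+1})\Pi_iy^{\{i\}}.$$
Hence, w.o.p., $\|\Pi_iy\|\le(1+C\sigma^2/n_0)\|\Pi_iy^{\{i\}}\|\le C\ell$ for all such $i$.

Split $\mathcal M^S-\mathcal M$ into the omitted terms and the change in the remaining terms. By (S2.1) and (S2.2),
$$\|(\mathcal M^S-\mathcal M)y\|\le C\ell\sigma\sqrt s/n_0+C\ell\|\widehat\beta_{M+1}^S-\widehat\beta_{M+1}\|\le L\sqrt{s/n}.$$
The identity $y^S-y=-(\mathcal M^S)^{-1}(\mathcal M^S-\mathcal M)y$ completes the proof. ∎

**Lemma 7.** *Let $s=\max(1,2m_n)$. W.o.p., for all $|S|\le s$ and $g\le M$,*
$$\|\xi_g^S\|\le L(\sqrt k+\tau),\qquad |W^S-W|\le L(s/\sqrt n)^{1/2}(\sqrt k+\tau^2).$$

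*Proof.* Put $\delta=s/\sqrt n$. The bound on $ER_g$ gives $\|E\xi_g\|\le C(k^{1/4}+\tau)$. Apply Lemma 5 with $s=1$, and then (S2.6), to the $k$ rows of $A$. We obtain $\|\xi_g-E\xi_g\|\le L\sqrt k$ and $\|\xi_g^S-\xi_g\|\le L\delta\sqrt k$. This proves the first bound.

For $g\ne h$, write
$$(\xi_g^S)^T\Gamma^S\xi_h^S-\xi_g^T\Gamma\xi_h=(\xi_g^S-\xi_g)^T\Gamma^S\xi_h^S+\xi_g^T\Gamma^S(\xi_h^S-\xi_h)+\xi_g^T(\Gamma^S-\Gamma)\xi_h.$$
As $S$ varies, $A^T\Gamma^S\xi_h^S$ takes at most $(n+1)^s$ values, and this family is independent of group $g$. Apply (S2.6) to the normalized nonzero values, conditionally on the other groups. The first term is then at most $L\delta(\sqrt k+\tau)$ in absolute value. The same argument for group $h$ bounds the second term.

For the third term, apply Lemma 6 conditionally on group $h$. The vectors $v^S=(\Gamma^S-\Gamma)\xi_h$ satisfy
$$\|v^S\|\le L\sqrt{s/n}\,(\sqrt k+\tau).$$
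They are independent of group $g$, so Lemma 5 gives $|\xi_g^Tv^S|\le(\|E\xi_g\|+L\sqrt s)\|v^S\|$. Since $k\le n$, we have $\sqrt{s/n}\le\delta^{1/2}k^{-1/4}$. Therefore
$$|\xi_g^Tv^S|\le L\delta^{1/2}(k^{1/4}+\tau)^2+L\delta(\sqrt k+\tau).$$
Sum over $g\ne h$, and use $M\le L$, $\delta\le1$ and $\tau\le\sqrt k+\tau^2$. ∎

**Lemma 8.** *The conclusions of Theorem 4 hold for any statistic of the form $W+o_P(\sqrt k+\tau^2)$.*

*Proof.* *Step 1: linearization.* For a random vector $y\in\mathbb R^k$, put
$$[y]=\sqrt M\,\|Ey\|+k^{1/4}\|\operatorname{cov}(y)\|^{1/2}.$$
If $(y_g,y_g')$ are i.i.d. pairs and $D$ is a fixed matrix, then
$$\Big\|\frac1M\sum_{g\ne h}y_g^TDy_h'\Big\|_2\le2\|D\|\,[y_1]\,[y_1'].\tag{S2.10}$$
To check this, split each vector into its mean and its centered part. The constant term is at most $M\|D\|\|Ey_1\|\|Ey_1'\|$. One linear term has $L^2$ norm at most $\sqrt M\|D\|\|Ey_1\|\|\operatorname{cov}(y_1')\|^{1/2}$, and the other is bounded symmetrically. In the remaining term, summands with different unordered pairs $\{g,h\}$ are uncorrelated. Its variance is thus at most $2k\|D\|^2\|\operatorname{cov}(y_1)\|\|\operatorname{cov}(y_1')\|$.

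Let $\zeta_g=\sqrt{n_0}\,\Sigma^{-1/2}AU_g$, which has mean zero and identity covariance. Let $\theta=\sqrt{n/M}\,\Sigma^{-1/2}(A\beta_*-g_0)$, so that $M\|\theta\|^2=\tau^2$. The bounds on $R_g$ and the limit $Mn_0/n\to1$ give
$$[\theta+\zeta_g]=\tau+k^{1/4},\qquad [\Sigma^{-1/2}\xi_g-\theta-\zeta_g]=o(\tau+k^{1/4}).$$
The matrix $\Sigma^{1/2}\Gamma\Sigma^{1/2}-I$ has norm $o_P(1)$ and is independent of the first $M$ groups. Applying (S2.10) conditionally on it, we get
$$W-k=\mathcal Q+o_P(\sqrt k+\tau^2),\qquad \mathcal Q=\frac1M\sum_{g\ne h}(\theta+\zeta_g)^T(\theta+\zeta_h).$$
The same splitting shows that $\mathcal Q=(1-1/M)\tau^2+O_P(\tau+\sqrt k)$. The critical value is $k+O(\sqrt k)$, so part (ii) follows.

*Step 2: Gaussian comparison.* Now let $\tau^2=O(\sqrt k)$. Write $\zeta_g=n_0^{-1/2}\sum_{i\in I_g}\eta_i$. The $\eta_i$ are centered, have identity covariance, and are sub-Gaussian with bounded norm. Replace them one at a time by standard normal vectors, as in Lindeberg's method.

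At every stage, $\mathcal Q/\sqrt k$ is affine in $\eta_i$. For $i\in I_g$, its gradient is
$$2(M^2kn_0)^{-1/2}\sum_{h\ne g}(\theta+\zeta_h).$$
This vector is independent of $\eta_i$ and has $L^3$ norm $O(n^{-1/2})$. For a bounded function $f$ with three bounded derivatives, each replacement thus changes $Ef(\mathcal Q/\sqrt k)$ by $O(n^{-3/2})$. The total change tends to zero.

With Gaussian $\zeta_g$,
$$\mathcal Q=\Big\|M^{-1/2}\sum_g(\theta+\zeta_g)\Big\|^2-\frac1M\sum_g\|\theta+\zeta_g\|^2.$$
The first term is exactly $\chi^2_k(\tau^2)$. The second has mean $k+\tau^2/M$ and variance $O(k/M)$, so it equals $k+o_P(\sqrt k)$.

Every subsequence has a further subsequence on which $\tau^2/\sqrt k$ converges and $k$ is either constant or tends to infinity. Along it, $\{\chi^2_k(\tau^2)-k\}/\sqrt k$ converges to a continuous law. By the comparison above, $(W-k)/\sqrt k+o_P(1)$ has the same limit. Pólya's theorem gives part (i). ∎

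We now return to the observed data and the actual starting values. If $S\supset O$, all sums in $W^S$ involve only clean observations. By Condition B, with probability tending to one, $\widetilde\beta^S\in\mathcal B$ for all such $S$ with $|S|\le2m_n$.

On $\mathcal E$, the matrices $\widehat H^S$ and $\widehat\Omega^S$ are $C\sigma$-Lipschitz in $\widehat\beta_{M+1}^S$. So by (S2.3), moving the starting value to $\beta_*$ changes $\xi_g^S$ and $\Gamma^S$ by $O(n^{-9})$. Let $W^\circ$ denote $W$ computed from the clean sample and started at $\beta_*$. Lemma 7 gives
$$e_n:=\max\{|W^S-W^\circ|:S\supset O,\ |S|\le2m_n\}=o_P(\sqrt k+\tau^2).$$

Choosing $S_1=O$ in (4.1) shows that $W_n^*\le W^\circ+e_n$. Choosing $S_2=O$ for each $S_1$ shows that $W_n^*\ge W^\circ-e_n$. Lemma 8 now proves Theorem 4. Theorem 3 is the case $\tau=0$. ∎

### Proof of Theorem 5

We may assume $\alpha>0$. Let $D$ be the Hamming distance from the sample to $\mathcal R$. Put $f=\min(D,m)/m$ and $\pi=P(1\le D\le m)$.

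Resampling one observation lowers $f$ by at most $1/m$, and can lower it only when $1\le D\le m$. The Efron–Stein inequality gives $\operatorname{var}f\le n\pi/m^2$. On the other hand,
$$\operatorname{var}f\ge P(f=0)P(f=1)\ge\alpha(1-\alpha-\pi).$$
Hence $\pi\ge\alpha(1-\alpha)m^2/(n+m^2)$. The adversary succeeds whenever $D\le m$, which has probability $\alpha+\pi$. ∎

## References

Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *J. Econometrics* **236**, 105473.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Broderick, T., Giordano, R. and Meager, R. (2020). An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

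Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808-835.

Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* **48**, 1348-1382.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* **110**, 14557-14562.

Guo, X. and Zhang, C. (2018). Robustness property of robust-BD Wald-type test for varying-dimensional general linear models. *Entropy* **20**, 168.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73**, 120-135.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* **50**, 2386-2415.

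Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

McDiarmid, C. (1998). Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, 195-248. Springer.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30**, 838-855.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356-366.

Raskhodnikova, S. and Smith, A. (2016). Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 495-504.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* **66**, 524-533.

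Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* **175**, 487-558.

Zhang, C., Guo, X., Cheng, C. and Zhang, Z. (2014). Robust-BD estimation and inference for varying-dimensional general linear models. *Statist. Sinica* **24**, 653-673.
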